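# Differentially Private Adaptive Threshold Testing at the Optimal Sampling Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning the structure of high-dimensional data takes many yes-or-no tests, each of which may depend on earlier answers. We study whether a fixed privacy budget can support such tests, with no limit on how many are positive, when each test needs only a random sample of the data. We show that it can. On a dataset with $d$ binary attributes, our mechanism answers $k$ arbitrary, adaptively chosen tests to accuracy $\alpha$ under $(\epsilon,\delta)$-differential privacy. It supports sampling rate $\epsilon\alpha^2/(\sqrt d\log k)$ up to logarithmic factors, and this rate is optimal up to such factors for constant $\epsilon$. Tests that use $m$ tuples therefore need a dataset of size about $m\sqrt d\log k$, where the previous bound was $m^{3/2}\sqrt d\log k$. The guarantee extends to databases that change over time. The main tool is a family of online forecasters, one for each possible sample, in which neighboring forecasters have bounded total disagreement however long they run. The mechanism takes exponential time.

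**Keywords:** Differential privacy, threshold mechanism, sampling, adaptive queries, dependency graph

## 1. INTRODUCTION

Before high-dimensional data can be published, its structure has to be learned. An analyst asks which attributes are dependent, merges or discretizes some of them, and asks again. The number of questions is large, and dividing a privacy budget among them soon destroys their accuracy.

Chen, Xiao, Zhang and Xu [8] proposed a way around this difficulty. They observed that a dependency test needs only a sample of the data and returns only one bit. They therefore combined sampling with a threshold mechanism whose privacy cost was meant to be independent of the number of tests. That mechanism was later shown not to be differentially private [9, 18]. The question behind it remains: *at what sampling rate can a fixed budget support an essentially unlimited sequence of arbitrary tests?*

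Suppose that each test uses $m$ of the $n$ tuples. For $d$ binary attributes and constant accuracy and budget, the required dataset sizes are as follows, up to logarithmic factors.

| Method | Dataset size $n$ |
|---|---|
| Dividing the budget | $m\sqrt k$ |
| Multiplicative weights on $m$-tuples [14] | $m^{3/2}\sqrt d\,\log k$ |
| **This paper** | $m\sqrt d\,\log k$ |
| Lower bound (Section 5.2) | $m\sqrt d\,\log k$ |

Under the first method, the affordable sampling rate falls polynomially with $k$. Under the second, it falls polynomially with $n$. We show that neither loss is necessary.

**Contributions.** Our main result, Theorem 3, is an interactive threshold mechanism with a near-optimal sampling rate. It assumes nothing about the data or about the form of the bounded tests.

First, we construct *mutually stable forecasters*. Every possible sample gets its own online predictor, which predicts nearly as well as that sample's own test results. Yet the predictors of two samples that differ in one tuple have total squared disagreement $O(d+\log n)$ over any number of training rounds.

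Second, we arrange logarithmically many such families in a hierarchy. Each level is checked against the level below it and occasionally trained by it. We prove that the hierarchy is private and answers every test accurately.

Third, we derive matching lower bounds from known fingerprinting results. We also apply the mechanism to adaptive conditional independence testing and to databases with insertions and deletions.

The result has three limitations. It gives $(\epsilon,\delta)$-differential privacy, whereas [8] aimed at $\delta=0$. Its accuracy is measured on the given dataset, not on an underlying population. Finally, it is not efficient. If one-way functions exist, no polynomial-time mechanism has these guarantees, even for counting queries [23].

## 2. RELATED WORK

The sparse vector technique [13] pays only for positive answers, so it must stop after a preset number of them. Kaplan et al. [17] and Cohen and Lyu [10] charge only the tuples that contribute to a positive counting query. For an arbitrary test, the influence of a tuple depends on the other private tuples, and such charges are not directly available.

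Private multiplicative weights [16] answers exponentially many adaptive counting queries, and adaptivity for linear queries is still being studied [19]. Ghazi et al. [15] obtain relative error for a fixed workload of counting queries. Guarantees for fixed workloads do not automatically carry over to adaptive analysts, since the two models can be exponentially far apart [4].

Sample-and-aggregate [20] handles arbitrary statistics. Recent work treats a single U-statistic [7] or a single black-box function [1, 21]. The work closest to ours is by Feldman and Steinke [14]. They answer $k$ adaptive estimators on $m$ tuples by running private multiplicative weights over blocks of $m$ tuples, which gives the $m^{3/2}$ bound above. Their mechanism protects whole blocks and thereby also generalizes to the population. We know of no better published bound for adaptive tests when only single tuples must be protected.

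Our construction borrows several ideas. The weight update is the Prod rule of Cesa-Bianchi et al. [6]. Combining learners through a fixed point is familiar from internal regret [3], and the principle that mutually calibrated predictors must agree underlies agreement protocols [11]. Our alarms are a form of the sparse vector technique. What is new is using agreement across all neighboring samples as a privacy accountant, together with the hierarchy that keeps the forecasts accurate.

## 3. PROBLEM FORMULATION

### 3.1 Problem Statement

A dataset is $D=(x_1,\dots,x_n)\in\mathcal X^n$, where the domain $\mathcal X$ is finite and $n$ is public. For $d$ binary attributes, $|\mathcal X|=2^d$.

Let $Z=(\mathcal X\cup\{\bot\})^n$ be the set of possible samples. For $S\subseteq[n]$, the sample $D_S\in Z$ has entry $x_i$ if $i\in S$ and entry $\bot$ otherwise. A *$\beta$-subset* contains each index independently with probability $\beta$. Two samples are *adjacent* if they differ in exactly one position, so each sample has $n|\mathcal X|$ adjacent samples.

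A *test* is any function $T:Z\to[0,1]$. A randomized test is identified with its expected output. The *value* of $T$ is
$$v_D(T)=\mathbb E\,T(D_S),\qquad S\text{ a }\beta\text{-subset}.$$

We consider the following problem. *An analyst submits $k$ queries $(T,\theta)$, each chosen after seeing the earlier answers. With probability at least $1-\delta$, the mechanism must answer yes to every query with $v_D(T)\ge\theta+\alpha$ and no to every query with $v_D(T)\le\theta-\alpha$.* We call such a mechanism *$\alpha$-accurate*. Queries with values between these limits are allowed and may receive either answer.

Throughout, $0<\epsilon\le1$ and $0<\alpha,\delta\le 1/2$. The notation $\widetilde O$ hides factors polynomial in $\log(n/(\alpha\delta))$ and $\log\log|\mathcal X|$.

**Differential Privacy.** Two datasets are neighbors if they differ in one tuple.

*Definition 1.* (Differential Privacy [12]) An interactive mechanism is $(\epsilon,\delta)$-differentially private if, for every analyst, all neighbors $D,D'$ and every set $O$ of transcripts,
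$$P_D(O)\le e^\epsilon P_{D'}(O)+\delta .$$

It suffices to consider deterministic analysts, and to show that the *privacy loss* $\ln(P_D(o)/P_{D'}(o))$ exceeds $\epsilon$ with probability at most $\delta$ when $o\sim P_D$.

### 3.2 Probabilistic Tools

We use two standard facts.

- *Hoeffding's lemma.* A centered variable $X$ with values in an interval of length $w$ satisfies $\mathbb E e^{X}\le e^{w^2/8}$.
- *Ville's inequality.* A nonnegative supermartingale that starts at $1$ ever exceeds $e^u$ with probability at most $e^{-u}$.

## 4. OUR SOLUTION

The solution has four steps.

1. **Smooth the tests.** Each query becomes a function with small variance on a somewhat larger sample.
2. **Build stable forecasters.** This function is replaced by forecasts on which any one tuple has bounded cumulative influence.
3. **Check the forecasts privately.** A hierarchy of alarms detects wrong forecasts and trains them.
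4. **Produce the answers.** When no alarm sounds, a public forecast decides the query.

We fix
$$L=\lceil\log_2(n+1)\rceil,\qquad \Lambda=\ln\frac{4n|\mathcal X|}{\delta},\qquad \tau=\frac1{200L^3}.$$

### 4.1 Smoothing the Tests

Put $J=\lceil 1/(64\alpha^2\tau)\rceil$ and $\gamma=1-(1-\beta)^J$, so that $\beta\le\gamma\le J\beta$.

Given a query $(T,\theta)$, let $\overline T(z)$ be the expected value of $T$ after each non-blank entry of $z$ is kept independently with probability $\beta/\gamma$. Let $\varphi(t)$ be $\frac12+\frac{t-\theta}{4\alpha}$ clipped to $[\frac14,\frac34]$. The *smoothed query* is $f=\varphi\circ\overline T$. It does not depend on $D$.

**LEMMA 1.** *If $S$ is a $\gamma$-subset, then $\mathbb E\big(f(D_S)-\varphi(v_D(T))\big)^2\le\tau$.*

PROOF. Generate $S$ as the union of independent $\beta$-subsets $S_1,\dots,S_J$. Given $S$, each $S_a$ keeps the elements of $S$ independently with probability $\beta/\gamma$. Hence
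$$\overline T(D_S)=\mathbb E\Big[\frac1J\sum_aT(D_{S_a})\ \Big|\ S\Big].$$
The average inside has mean $v_D(T)$ and variance at most $1/(4J)$. By Jensen's inequality, so does $\overline T(D_S)$. Since $\varphi$ is $1/(4\alpha)$-Lipschitz, the quantity in the lemma is at most $1/(64\alpha^2J)\le\tau$. □

### 4.2 Building Stable Forecasters

One tuple can change the mean of $f$ by an amount of order $\gamma$, and it can do so for every query. The following example shows why this need not be paid for every time.

EXAMPLE 1. *Suppose that many tests consult a group of about $1/\gamma$ tuples. Each member has high influence on all these tests. A sample, however, typically contains only a few members of the group, and they can be described in $O(\Lambda)$ bits. A predictor that lacks them should be able to make up for them after $O(\Lambda)$ errors. The difficulty is that the group itself may be determined by the private data.*

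Algorithm 1 exploits this without identifying any group. It keeps one predictor for every $z\in Z$. Given an *anchor* $a:Z\to[\frac14,\frac34]$, the predictor at $z$ takes advice from $a(z)$ and from the current forecasts of all adjacent predictors. The algorithm never reads the dataset.

> **Algorithm 1: Stable Forecaster**
>
> **State:** For each $z\in Z$, a probability vector $w(z,\cdot)$, initially uniform. It is indexed by the *advisers* of $z$, which are the adjacent samples and one extra symbol $*$.
>
> **Forecast$(a)$:** Return the function $\pi$ that solves
> $$\pi(z)=\sum_e w(z,e)\,u(z,e)\quad\text{for all }z,$$
> where $u(z,*)=a(z)$, and $u(z,z')=\pi(z')$ for $z'$ adjacent to $z$.
>
> **Train$(y)$**, for $y\in\{0,1\}$: Using the latest $\pi$ and $u$, set
> $$w(z,e)\leftarrow w(z,e)\Big(1+\tfrac14\big(y-\pi(z)\big)\big(u(z,e)-\pi(z)\big)\Big)\quad\text{for all }z,e.$$

The weights stay positive. They also keep summing to one, because $\sum_e w(z,e)(u(z,e)-\pi(z))=0$. Since every $w(z,*)$ is positive, the forecast equation is a contraction on $[\frac14,\frac34]^Z$ in the maximum norm, and it has a unique solution there. A forecast that is not followed by training leaves the state unchanged.

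**LEMMA 2.** *Consider any finite sequence of anchors and labels, and let all sums run over the rounds in which the forecaster is trained.*

*(a) For adjacent $z,z'$, we have $\sum(\pi(z)-\pi(z'))^2\le16\Lambda$.*

*(b) Fix $z$. Take either $p=\pi(z)$ and $M=1$, or $p=\pi(\bot^n)$ and $M=n+1$. Then*
$$\sum\big[(p-y)^2-(a(z)-y)^2\big]+\frac1{2M}\sum(p-a(z))^2\le8M\Lambda .$$

PROOF. Fix $z$ and an adviser $e$. Write $\pi=\pi(z)$, $u=u(z,e)$ and $g=(y-\pi)(u-\pi)$. The weight $w(z,e)$ starts at $1/(n|\mathcal X|+1)\ge e^{-\Lambda}$ and never exceeds one, so $\sum\ln(1+g/4)\le\Lambda$.

We have $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$, and $g^2\le(u-\pi)^2$. Therefore
$$\sum g\le4\Lambda+\tfrac14\sum(u-\pi)^2 .$$
The identity $(\pi-y)^2-(u-y)^2=2g-(u-\pi)^2$ now gives
$$\sum\big[(\pi-y)^2-(u-y)^2\big]+\tfrac12\sum(u-\pi)^2\le8\Lambda. \tag{1}$$

For (a), add (1) for $z$ advised by $z'$ to (1) for $z'$ advised by $z$. The bracketed terms cancel.

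The first case of (b) is (1) with $e=*$. For the second case, take a path of at most $n$ steps from $\bot^n$ to $z$. Add (1) along the path, and then add (1) for $z$ advised by $*$. The bracketed terms telescope. In each round, the at most $M$ differences $u-\pi$ add up to $a(z)-p$, so their squares add up to at least $(p-a(z))^2/M$. □

### 4.3 Checking the Forecasts Privately

Lemma 2(a) holds for arbitrary labels, but useful forecasts need labels that reflect the data. Drawing all labels from $f$ would be too expensive. We therefore stack $L$ forecasters and let each draw its labels from the one below. Lemma 2(a) covers only training rounds. For this reason, a forecaster that supplies a label is itself trained with probability $\rho$.

Let $\sigma(t)=1/(1+e^{-t})$ and
$$\rho=\frac1{16L},\qquad N=\Big\lceil\frac{30\Lambda}\tau\Big\rceil,\qquad K=k+2(n+1)N,\qquad \lambda=\frac1\tau\ln\frac{2KL}\delta .$$

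> **Algorithm 2: Adaptive Threshold Mechanism**
>
> **Input:** Dataset $D$ and a stream of $k$ queries
>
> Create forecasters $F_1,\dots,F_L$. For each query, form the smoothed query $f$, and repeat the following *round* until an answer is output.
>
> 1. Halt if $K$ rounds have been run in total, or if level $0$ has been visited $N$ times.
> 2. Set $\pi_0=f$. For $j=1,\dots,L$, let $\pi_j$ be the forecast of $F_j$ with anchor $\pi_{j-1}$. Then replace $\pi_L$ by the constant $\pi_L(\bot^n)$. ($F_L$ keeps its full forecast for training.)
> 3. With $S$ a $\gamma$-subset, compute $\mu_j=\mathbb E\,\pi_j(D_S)$ for $j\ge0$ and $e_j=\mathbb E(\pi_j(D_S)-\mu_{j-1})^2$ for $j\ge1$.
> 4. For $j=1,\dots,L$ in order, toss an *alarm* coin with success probability $\sigma(\lambda(e_j-3j\tau))$. Stop at the first success.
> 5. If no alarm succeeds, output yes if $\pi_L\ge\frac12$ and no otherwise.
> 6. If the alarm at level $j$ succeeds, call Visit$(j)$.
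>
> **Visit$(j)$:** If $j=0$, only record the visit. Otherwise draw $y\sim\mathrm{Bernoulli}(\mu_{j-1})$ and train $F_j$ with $y$. Then, with probability $\rho$, call Visit$(j-1)$.

**THEOREM 1.** *Algorithm 2 is $(\epsilon,\delta)$-differentially private if*
$$\gamma\le\frac{\epsilon}{80L\lambda\sqrt{N\ln(1/\delta)}}. \tag{2}$$

PROOF. We include the outcomes of all coins in the transcript. The functions $\pi_j$ of a round are then determined by the transcript before that round. The dataset enters only through the probabilities of the alarms and labels.

Put $b=16L\lambda\gamma$, $s=2\ln(1/\delta)/\epsilon\ge1$ and $\kappa=6s^2b^2$. Condition (2), together with $N\ge L\ln(1/\delta)$, gives
$$\kappa N\le\ln(1/\delta),\qquad \kappa\le1/L,\qquad 2sb\le1. \tag{3}$$

*The total charge is bounded.* Let $D,D'$ differ at index $i$. In each round define
$$\Delta_j^2=\mathbb E\big[(\pi_j(D_S)-\pi_j(D'_S))^2\ \big|\ i\in S\big].$$
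Then $\Delta_j\le\frac12$ and $\Delta_L=0$. The *charge* $c$ of the round is the sum of $\Delta_j^2$ over the levels visited in it, so $c\le L/4$.

When $i\in S$, the samples $D_S$ and $D'_S$ are adjacent. Averaging Lemma 2(a) over $S$ shows that each level $1\le j<L$ contributes at most $16\Lambda$ over the whole run. Level $0$ contributes at most $N/4$, by Step 1. Thus every transcript satisfies
$$\sum c\le16L\Lambda+N/4\le N. \tag{4}$$

*The loss of a round is controlled by its expected charge.* Condition on the earlier rounds, and use primes for quantities computed from $D'$. The two samples coincide unless $i\in S$, and all forecasts lie in $[\frac14,\frac34]$. Hence
$$|\mu_j-\mu_j'|\le\gamma\Delta_j,\qquad |e_j-e_j'|\le\gamma(\Delta_j+\Delta_{j-1}).$$
Let $P_j$ be the probability under $D$ that level $j$ is visited in this round. Then $P_{j-1}\ge\rho P_j$ and $\mathbb Ec=\sum_jP_j\Delta_j^2$.

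Consider the alarm at level $j$, and let $p$ be its success probability under $D$. The two arguments of $\sigma$ differ by at most $h=\lambda\gamma(\Delta_j+\Delta_{j-1})\le1$. The derivatives of $\ln\sigma$ and $\ln(1-\sigma)$ are $1-\sigma$ and $-\sigma$. So the privacy loss of this coin is at most $h$ in absolute value. On failure it is also at most $e\,ph$, because $\sigma\le e^hp$ between the two arguments. Its second moment is therefore at most
$$ph^2+(1-p)e^2p^2h^2\le3ph^2 .$$
The probability that the coin is tossed, multiplied by $p$, is at most $P_j$. Counting the loss of an untossed coin as zero, this alarm has second moment at most $6\lambda^2\gamma^2P_j(\Delta_j^2+\Delta_{j-1}^2)$.

The label at level $j$ is drawn with probability $P_j$. Since $\mu_{j-1},\mu'_{j-1}\in[\frac14,\frac34]$, its loss is at most $4\gamma\Delta_{j-1}\le\lambda\gamma\Delta_{j-1}$ in absolute value.

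The loss $\ell$ of the round is the sum of these $2L$ terms. Thus $|\ell|\le b$, and the Cauchy–Schwarz inequality gives
$$\mathbb E\ell^2\le14L\lambda^2\gamma^2\sum_{j=1}^LP_j(\Delta_j^2+\Delta_{j-1}^2)\le14L(1+16L)\lambda^2\gamma^2\,\mathbb Ec\le b^2\,\mathbb Ec. \tag{5}$$

*Summing over rounds.* Every coin has success probability strictly between zero and one, so $\mathbb Ee^{-\ell}=1$. Applying $e^t\le1+t+t^2$, valid for $|t|\le1$, first gives $\mathbb E\ell\le\mathbb E\ell^2$. With (3) and (5), it then gives
$$\mathbb Ee^{2s\ell}\le1+(2s+4s^2)\mathbb E\ell^2\le e^{\kappa\mathbb Ec}.$$
Since $0\le2\kappa c\le1$, we also have $\mathbb Ee^{-2\kappa c}\le1-\kappa\mathbb Ec\le e^{-\kappa\mathbb Ec}$. By Cauchy–Schwarz, $\mathbb Ee^{s\ell-\kappa c}\le1$.

This holds conditionally on every history, and there are at most $K$ rounds. By (4) and (3),
$$\mathbb E\,e^{s\sum\ell}\le e^{\kappa N}\le1/\delta .$$
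Markov's inequality gives $P_D(\sum\ell>\epsilon)\le e^{-s\epsilon}/\delta=\delta$. □

### 4.4 Producing the Answers

It remains to show that the answers are correct and that the limits in Step 1 are not reached. The key point is that the bound on the number of visits halves from each level to the one below, up to an additive term.

**THEOREM 2.** *For every dataset and every analyst, Algorithm 2 is $\alpha$-accurate.*

PROOF. Let $M_j=1$ for $j<L$, and let $M_L=n+1$. At the end of any round, let $V_j$ be the number of visits to level $j$ so far. Write $V_j=A_j+U_j$, where $A_j$ counts the visits caused by an alarm at level $j$, and $U_j$ counts those called from level $j+1$. In particular $A_0=U_L=0$. Within a round, write $s_j^2=\operatorname{Var}\pi_j(D_S)$ and $t_j=\mu_j-\mu_{j-1}$.

*Three likely events.* With probability at least $1-\delta$, the following hold throughout the run.

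(i) An alarm at level $j$ succeeds only if $e_j\ge(3j-1)\tau$, and fails only if $e_j\le(3j+1)\tau$.

(ii) For $1\le j\le L$, with sums over the visits to level $j$,
$$\sum2(y-\mu_{j-1})t_j\le\frac1{2M_j}\sum t_j^2+M_j\Lambda .$$

(iii) For $0\le j<L$, we have $U_j\le2\rho V_{j+1}+\Lambda$.

Indeed, each of the at most $KL$ alarm coins violates (i) with probability at most $e^{-\lambda\tau}=\delta/(2KL)$. For (ii), Hoeffding's lemma shows that
$$\exp\Big(\sum\Big[\frac{2(y-\mu_{j-1})t_j}{M_j}-\frac{t_j^2}{2M_j^2}\Big]\Big)$$
is a supermartingale. For (iii), $\exp(U_j-2\rho V_{j+1})$ is a supermartingale, because $1+\rho(e-1)\le e^{2\rho}$. By Ville's inequality, each of the $2L$ statements in (ii) and (iii) fails with probability at most $e^{-\Lambda}\le\delta/(4L)$. Assume from now on that (i)–(iii) hold.

*Counting visits.* For $j\ge1$ and any label $y$,
$$\mathbb E_S\big[(\pi_j(D_S)-y)^2-(\pi_{j-1}(D_S)-y)^2\big]=e_j-s_{j-1}^2-2(y-\mu_{j-1})t_j .$$
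Also $\mathbb E_S(\pi_j(D_S)-\pi_{j-1}(D_S))^2\ge t_j^2$. Apply Lemma 2(b) to $F_j$ at $z=D_S$, average over $S$, and add (ii). Over the visits to level $j$, this gives
$$\sum(e_j-s_{j-1}^2)\le9M_j\Lambda. \tag{6}$$

Whenever level $j\ge1$ is visited, all alarms below it have failed in that round. Hence $s_{j-1}^2\le(3j-2)\tau$. For $j\ge2$ this follows from $s_{j-1}^2\le e_{j-1}$ and (i), and for $j=1$ it follows from Lemma 1.

A visit counted by $A_j$ therefore adds at least $\tau$ to the left side of (6). Any other visit adds at least $-3L\tau$. So
$$A_j\le3LU_j+9M_j\Lambda/\tau .$$
At the top level this gives $V_L\le9(n+1)\Lambda/\tau$. For $0\le j<L$, (iii) gives
$$V_j\le4LU_j+\frac{9\Lambda}\tau\le\frac{V_{j+1}}2+\frac{10\Lambda}\tau .$$
Consequently
$$V_j\le\big(9(n+1)2^{j-L}+20\big)\Lambda/\tau .$$
Since $2^L\ge n+1$, we get $V_0\le29\Lambda/\tau<N$. The number of rounds with a successful alarm is at most $\sum_{j\ge1}V_j<2(n+1)N$. Every other round answers a query. Thus all $k$ queries are answered before either limit in Step 1 is reached.

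*Correctness.* In a round that outputs an answer, all $L$ alarms fail. By (i) and Jensen's inequality, $|t_j|\le\sqrt{e_j}\le\sqrt{4L\tau}$ for every $j$. Since $\pi_L$ is the constant $\mu_L$, Lemma 1 gives
$$|\pi_L-\varphi(v_D(T))|\le L\sqrt{4L\tau}+\sqrt\tau\le3/\sqrt{200}<1/4 .$$
If $v_D(T)\ge\theta+\alpha$, then $\varphi(v_D(T))=\frac34$ and the answer is yes. If $v_D(T)\le\theta-\alpha$, then $\varphi(v_D(T))=\frac14$ and the answer is no. □

**THEOREM 3 (Main result).** *There is an absolute constant $c_0>0$ such that Algorithm 2 is $(\epsilon,\delta)$-differentially private and $\alpha$-accurate for $k$ adaptive queries whenever*
$$\beta\le\frac{c_0\,\epsilon\,\alpha^2}{L^{9}\,\sqrt{\Lambda\ln(1/\delta)}\;\ln(kn\Lambda/\delta)},$$
*where $L=\lceil\log_2(n+1)\rceil$ and $\Lambda=\ln(4n|\mathcal X|/\delta)$.*

PROOF. We have $\gamma\le J\beta$, $J=O(L^3/\alpha^2)$, $N=O(L^3\Lambda)$ and $\lambda=O(L^3\ln(kn\Lambda/\delta))$. So the hypothesis implies (2) for small enough $c_0$. Apply Theorems 1 and 2. □

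## 5. THEORETICAL EVALUATION

We now express Theorem 3 as a bound on the dataset size, compare it with lower bounds, and give two applications.

### 5.1 Statistics of $m$ Tuples

Threshold answers give numerical answers. After a binary search over $\theta\in[0,1]$ with $\lceil\log_2(1/\alpha)\rceil$ queries, $v_D(T)$ lies within $\alpha$ of an interval of length at most $\alpha$. The midpoint of that interval has error at most $3\alpha/2$.

For $G:\mathcal X^m\to[0,1]$, let $G(D)$ be the mean of $G$ on $m$ independent uniform draws from $D$.

**COROLLARY 1.** *An $(\epsilon,\delta)$-differentially private mechanism estimates $G(D)$ within $\alpha$ for all of $k$ adaptively chosen functions $G$, with probability at least $1-\delta$, from*
$$n=\widetilde O\Big(\frac{m\sqrt{\log|\mathcal X|}\,\log(2k)}{\epsilon\alpha^2}\Big)\ \text{tuples.}$$

PROOF. Define $\nu\ge\beta$ by $e^{-\nu}=1-\beta$. Give each sampled tuple an independent Poisson$(\nu)$ multiplicity, conditioned to be positive. Then all $n$ tuples have independent Poisson$(\nu)$ multiplicities. Listed in random order, the copies form a Poisson$(\nu n)$ number of independent uniform draws from $D$.

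Let $T$ apply $G$ to the first $m$ draws, and return zero if there are fewer. If $\beta n\ge2m+8\ln(1/\alpha)$, the Chernoff bound gives $|v_D(T)-G(D)|\le e^{-\beta n/8}\le\alpha$. Now use Theorem 3 with binary search, and replace $\alpha$ by $\alpha/3$. □

### 5.2 Optimality of the Sampling Rate

A counting query asks for the fraction of tuples that satisfy a predicate.

**THEOREM 4.** *Suppose that a private mechanism is $\alpha$-accurate for $k$ queries at rate $\beta$, and let $r=\lceil1/\beta\rceil\le n$. Then $\lfloor k/\lceil\log_2(1/\alpha)\rceil\rfloor$ counting queries can be answered within $3\alpha$ on datasets of $r$ tuples, with the same privacy and failure probability.*

PROOF. Append $n-r$ fixed tuples to the dataset. For a given predicate, let $T$ return its average over the sampled tuples among the first $r$, or zero if there are none. Then $v_D(T)$ equals the counting query times the known factor $1-(1-\beta)^r>\frac12$. Estimate $v_D(T)$ by binary search and divide by this factor. □

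Bun et al. [5] prove the following for $\mathcal X=\{0,1\}^d$, sufficiently small $\alpha>2^{-d/6}$, and $h\le2^{d/3}$. There is a family of $O(hd/\alpha^2)$ counting queries for which accuracy $\alpha$ under $(1,o(1/r))$-differential privacy requires $r=\widetilde\Omega(\sqrt d\log h/\alpha^2)$ tuples.

Take $h\ge d/\alpha^2$, so that $\log k=\Theta(\log h)$, and take $\delta\le n^{-2}$. Theorem 4 then forces
$$\lceil1/\beta\rceil=\widetilde\Omega\big(\sqrt d\log k/\alpha^2\big).$$
In this range, Theorem 3 is optimal in $d$, $k$ and $\alpha$ simultaneously, up to logarithmic factors.

The same argument shows that the factor $m$ in Corollary 1 is necessary. Mark $r=\lceil n/m\rceil$ tuples with an extra attribute, and apply the predicate to the first marked draw, which exists with probability at least $1-1/e$.

### 5.3 Dependency Graphs

Call any function from $\mathcal X$ to $[q]$ a *derived attribute*. Examples are original attributes, discretizations and merged groups of attributes. There are doubly exponentially many of these in $d$, so a workload listing them all would be too large. An adaptive analyst can choose among them as the analysis proceeds.

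Let $I$ denote mutual information under the empirical distribution of $D$. Bhattacharyya et al. [2] show that $(q^3/\eta)\,\mathrm{polylog}(q/\eta)$ independent draws suffice to distinguish $I(A;B\mid C)=0$ from $I(A;B\mid C)\ge\eta$ with probability $5/6$. Corollary 1 with $\alpha=1/4$, applied to their tester, gives the following.

**COROLLARY 2.** *For fixed $q$ and $d$ binary attributes, $\widetilde O(\sqrt d\log(2k)/(\epsilon\eta))$ tuples suffice to decide privately $k$ adaptively chosen conditional independence tests with gap $\eta$ on derived attributes.*

The mechanism of [14] would need $\eta^{-3/2}$ in place of $\eta^{-1}$. Our dependence on $d$ and $\eta$ is already necessary for the pairwise dependency graph of [8].

**THEOREM 5.** *Let $n\ge4$, $0<\eta\le\frac14$ and $\delta\le1/(10n)$. Suppose that a $(1,\delta)$-differentially private mechanism outputs, with probability $2/3$, a graph containing every attribute pair with $I\ge\eta$ and no pair with $I=0$. Then $\lceil\eta n\rceil=\Omega(\sqrt{d/\log d})$.*

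PROOF. Let $r=\lceil\eta n\rceil\le n/2$ and $\xi=1/(10r)$. Tardos [22] constructs a random binary matrix with $r$ rows and $O(r^2\log(r/\xi))$ columns, together with a tracing rule, with two properties (see also [5]).

- For any procedure given the matrix, the probability that its output agrees with all constant columns and yet no row is accused is at most $\xi$.
- For any procedure not given row $i$, that row is accused with probability at most $\xi$.

Suppose that this matrix has at most $d-1$ columns. Place it in the first $r$ tuples, add an attribute $A_0$ that marks these tuples, and fill the rest of the dataset with zeros. An all-zero column of the matrix has mutual information zero with $A_0$. An all-one column equals $A_0$, whose entropy is at least $r/n\ge\eta$. So in a correct graph, the edges at $A_0$ form a word that agrees with all constant columns.

Some row is therefore accused with probability at least $(2/3-\xi)/r>0.5/r$. Replacing that row by zeros and applying differential privacy bounds the same probability by $e\xi+\delta<0.4/r$. This contradiction shows that $d=O(r^2\log(2r))$. □

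### 5.4 Changing Databases

Suppose that over $H$ time steps, each of $n$ individuals may enter the database with a tuple and may later leave. The histories are fixed in advance, but the curator learns each event only when it occurs. A test posed at time $t$ may depend on all events of the sampled individuals up to time $t$.

**THEOREM 6.** *Theorem 3 holds in this setting with $|\mathcal X|$ replaced by $(H+1)^2|\mathcal X|$. It protects the entire history of each individual.*

PROOF. Treat each history as one tuple of the enlarged domain. Privacy and accuracy follow from Theorem 3, so we only need to show that Algorithm 2 does not require future events.

Fix a time $t$. Consider the maps on $Z$ that, in each position, fix $\bot$ and permute histories that agree up to time $t$. These maps preserve adjacency and commute with sampling. They leave unchanged every test posed so far, and hence every smoothed query.

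The initial weights are invariant under these maps. If the weights and the anchor are invariant, then so is the forecast, because it is unique. Training preserves invariance. By induction, all functions $\pi_j$ computed up to time $t$ are invariant. Thus $\mu_j$ and $e_j$ have the same values for every completion of the observed histories, and the curator may use any completion. □

## 6. CONCLUSION

A sampling-based threshold mechanism can answer exponentially many arbitrary adaptive tests, with any number of positive answers, under one $(\epsilon,\delta)$ budget. Up to logarithmic factors, a test on $m$ tuples requires $m$ times as much data as a counting query, and this is optimal. We leave open the corresponding adaptive result for $\delta=0$, the removal of the factors of $\log n$, and efficient mechanisms for restricted families such as pairwise tests.
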